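\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wt}[1]{\langle #1\rangle}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[Averaging for multiscale CBO]{A short proof of the averaging principle for multiscale Consensus-Based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the averaging theorem of Herty, Huang, Kalise and Kouhkouh for multiscale consensus-based optimization (CBO): the slow particles converge weakly to an effective dynamics at the rate $\varepsilon^{\theta/2}$, for every $\theta\in(0,1)$. No averaging theorem is quoted and no Poisson equation is solved. One estimate, obtained by freezing the slow variable, yields both the regularity of the effective coefficients and the rate. The rescaling parameter $\kappa$, previously taken small, may be any number in $(0,1)$. The regularity required of the model is made explicit, and it is shown that the rate can fail if no growth condition is imposed.
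\end{abstract}

\maketitle

\section{Introduction}

Given two objective functions $F,G:\R^n\times\R^m\to\R$, consider the bi-level problem
\begin{equation}\label{bilevel}
\min_{x\in\R^n}F(x,y)\qquad\text{s.t.}\qquad y\in\argmin_{y'\in\R^m}G(x,y').
\end{equation}
Consensus-based optimization (CBO) \cite{PTTM} minimizes a function by driving noisy particles towards a weighted mean of their positions. For \eqref{bilevel}, Herty, Huang, Kalise and Kouhkouh \cite{HHKK} attach to each upper-level particle a population of lower-level particles, which runs faster by a factor $1/\varepsilon$. Their main result \cite[Theorem 3.1]{HHKK} says that the slow particles converge weakly to an averaged dynamics, at the rate $\varepsilon^{\theta/2}$ for every $\theta<1$.

The proof in \cite{HHKK} is a reduction to a general theorem of R\"ockner and Xie \cite[Theorem 2.3]{RX}; see also \cite{RSX}. Most of the work lies in that theorem, which develops the method of Pardoux and Veretennikov \cite{PV}. One solves a Poisson equation for the fast generator on the whole space, using short- and long-time bounds on its heat kernel. One then proves that the solution is regular in the slow parameter, and mollifies it in order to apply It\^o's formula. Recently, Xie and Zhang \cite{XZ} extended this method to polynomially weighted H\"older coefficients and test functions, with bounds that are uniform in time. A mean-field version of multiscale CBO is treated by Hong, Hu, Liu and Yang \cite{HHLY}, in a different regime where the slow noise vanishes.

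\medskip
\paragraph{\bf Contributions}
We prove the theorem directly. The exponent $\theta$ ranges over an open interval, so we can afford to lose a small power of $\varepsilon$. It is therefore enough to freeze the slow variable during a time slightly longer than $\varepsilon$, and to bound the resulting error crudely, by a multiple of the elapsed fast time (Lemma \ref{lem:freeze}). This estimate replaces the Poisson equation, its regularity theory and the mollification. Beyond well-posedness and It\^o calculus, we quote only the interior Schauder estimate, the Harnack inequality and Harris' theorem. An explicit Lyapunov function also removes the smallness condition on the parameter $\kappa$ of the model.

The ingredients are classical. Freezing on short intervals is due to Khasminskii \cite{Kh}. Expressing a weak error through the backward Kolmogorov equation is standard; see \cite{TT,RX}. The Duhamel formula in Lemma \ref{lem:freeze} is a relative of the one used in \cite{PV} and \cite[Lemma 3.4]{RSX} to differentiate the frozen semigroup in its parameter. Polynomial weights and test functions of low regularity already appear in \cite{XZ}.

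\medskip
\paragraph{\bf Organization}
Section \ref{sec:model} recalls the model. Section \ref{sec:conv} states the theorem and compares its assumptions with those of \cite{HHKK}, and Section \ref{sec:conclude} concludes. The whole proof is in Appendix \ref{app:proof}. Appendix \ref{app:counter}, which the proof does not use, shows that a growth condition is needed.

\section{The multiscale CBO model}\label{sec:model}

\subsection{The coefficients}
We follow \cite[\S 3.1]{HHKK}. Let $d=nN$ and $d'=mMN$. From now on $x=(x_i)_{i\le N}\in\R^d$ collects the slow particles $x_i\in\R^n$, and $y=(y_i^j)_{i\le N,\,j\le M}\in\R^{d'}$ collects the fast particles $y_i^j\in\R^m$. Fix $\kappa\in(0,1)$ and positive constants $\alpha,\beta$ and $\lambda_l,\sigma_l,\delta_l,R_l$, $l=1,2$. The consensus points are
\[
\mathbf v^i=\frac{\sum_j y_i^j\,e^{-\beta G(x_i,y_i^j)}}{\sum_j e^{-\beta G(x_i,y_i^j)}},
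\qquad
\mathbf z^i=\frac{\sum_r x_r\,e^{-\alpha F(x_r,\mathbf v^i/\kappa)}}{\sum_r e^{-\alpha F(x_r,\mathbf v^i/\kappa)}}.
\]
Put $\mathbf e_1=(x_i-\mathbf z^i)_i\in\R^d$ and $\mathbf e_2=(y_i^j-\kappa\mathbf v^i)_{i,j}\in\R^{d'}$. Let $\psi_R$ and $\phi_R$ act on each coordinate by $\psi_R(s)=\max\{-R,\min\{s,R\}\}$ and $\phi_R(s)=\min\{|s|,R\}$. The coefficients are the following functions of $(x,y)$:
\begin{align*}
\mathscr F&=-\lambda_1\psi_{R_1}(\mathbf e_1), & \mathscr G&=\sigma_1\diag\big(\delta_1+\phi_{R_1}(\mathbf e_1)\big),\\
\mathscr B&=-\lambda_2\psi_{R_2}(\mathbf e_2), & \mathscr H&=\sigma_2\diag\big(\delta_2+\phi_{R_2}(\mathbf e_2)\big).
\end{align*}
All four are bounded, and $\mathscr G,\mathscr H$ are uniformly positive definite.

\subsection{The multiscale and the frozen dynamics}
With independent Brownian motions $W^1,W^2$ and deterministic initial data, the model is
\begin{equation}\label{ms}
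\left\{\;
\begin{aligned}
\mathrm dX^\varepsilon_t&=\mathscr F(X^\varepsilon_t,Y^\varepsilon_t)\dd t+\mathscr G(X^\varepsilon_t,Y^\varepsilon_t)\dd W^1_t, & X^\varepsilon_0&=\mathbf x_0,\\
\mathrm dY^\varepsilon_t&=\varepsilon^{-1}\mathscr B(X^\varepsilon_t,Y^\varepsilon_t)\dd t+\varepsilon^{-1/2}\mathscr H(X^\varepsilon_t,Y^\varepsilon_t)\dd W^2_t, & Y^\varepsilon_0&=\mathbf y_0.
\end{aligned}
\right.
\end{equation}
For fixed $x$, the \emph{frozen} process is the diffusion in $\R^{d'}$ with generator
\[
\cL_x=\tfrac12\mathscr H\mathscr H^*(x,y):\nabla_y^2+\mathscr B(x,y)\cdot\nabla_y .
\]
We write $P^x_t$ for its semigroup and $\Upsilon_x$ for its invariant probability measure.

\section{Convergence to the effective dynamics}\label{sec:conv}

\subsection{The averaging principle}
Set $\overline f(x)=\int f(x,y)\,\Upsilon_x(\mathrm dy)$. The \emph{effective} dynamics is
\begin{equation}\label{eff}
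\mathrm d\hat X_t=\overline{\mathscr F}(\hat X_t)\dd t+\big(\overline{\mathscr G\mathscr G^*}\big)^{1/2}(\hat X_t)\dd W^1_t,\qquad \hat X_0=\mathbf x_0 .
\end{equation}
We write $\wt{z}=1+|z|$, $\wt{x,y}=1+|x|+|y|$, and so on. Let $\cC$ be the class of bounded functions $f$ on a Euclidean space such that, for every $\gamma\in(0,1)$, there are constants $C,p$ with
\begin{equation}\label{class}
|f(z)-f(z')|\le C\wt{z}^p\,|z-z'|^\gamma\qquad\text{for all }z,z'.
\end{equation}
As $f$ is bounded, it suffices to check this for $|z-z'|\le1$. The class $\cC$ is closed under sums and products. Our standing assumption is
\begin{equation}\tag{A}\label{A}
\text{the entries of }\mathscr F,\mathscr G,\mathscr B,\mathscr H\text{ belong to }\cC .
\end{equation}

\begin{thm}\label{thm}
Assume \eqref{A}, and let $\kappa\in(0,1)$, $\theta\in(0,1)$ and $T>0$. Then $\Upsilon_x$ exists and is unique for every $x$, and \eqref{eff} has a unique weak solution. For every $\varphi\in\cC$, and in particular for every $\varphi\in C_b^{2+\theta}(\R^d)$, there is $C_T$ independent of $\varepsilon$ such that
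\begin{equation}\label{rate}
\sup_{t\in[0,T]}\big|\E\varphi(X^\varepsilon_t)-\E\varphi(\hat X_t)\big|\le C_T\,\varepsilon^{\theta/2}.
\end{equation}
\end{thm}

We prove this in Appendix \ref{app:proof}.

\subsection{The assumptions}
No hypothesis on $F,G$ is stated in \cite[Theorem 3.1]{HHKK}. Its proof takes the coefficients to be locally H\"older continuous with every exponent in $(0,1)$, and the theorem of \cite{RX} on which it rests needs bounds on the H\"older constants. Assumption \eqref{A} asks only that these constants grow polynomially. Some condition of this kind is necessary, as we show in Appendix \ref{app:counter}.

\begin{prop}\label{prop}
Let $n=m=M=1$ and $N=2$, and fix all the other parameters, including $\kappa,\theta,T$. There are $F\in C^1(\R^2)$ and $\varphi\in C_b^{2+\theta}(\R^2)$ for which \eqref{rate} fails for every constant $C_T$.
\end{prop}

\begin{rem}\label{rem}
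We comment on the scope of Theorem \ref{thm}.
\begin{enumerate}[label=(\arabic*)]
\item \emph{Objective functions.} Assumption \eqref{A} holds if $F$ and $G$ are Lipschitz on each ball $B_\rho(0)$ with a constant at most polynomial in $\rho$. Indeed, this property is preserved by sums, products and compositions, and the maps $\psi_R$, $\phi_R$ and $(s_j)_j\mapsto(e^{s_j}/\sum_l e^{s_l})_j$ are globally Lipschitz. This covers all the benchmarks of \cite{HHKK}, and the usual CBO condition W2 of \cite{HQR}.

\item \emph{Test functions.} The description of $C_b^{2+\theta}$ in \cite{HHKK} does not spell out bounds on derivatives. We give this symbol its usual meaning, in which the gradient is bounded, as in the results of \cite{RX,RSX} invoked there. Our proof needs less: it applies to every bounded $\varphi$ whose gradient grows at most polynomially. We claim no rate for test functions outside $\cC$.

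\item \emph{The parameter $\kappa$.} The recurrence argument in \cite{HHKK} ends with an upper bound on $\kappa$ which depends on the state and has infimum zero. Lemma \ref{lem:mix} avoids this difficulty. The value $\kappa=1$ cannot be included: for $M=1$ the frozen process is then a multiple of Brownian motion.

\item \emph{The weight in \eqref{class}.} Uniform H\"older bounds fail already for $n=m=1$, $M=2$ and $G(x_i,y_i^j)=(x_i-y_i^j)^2$. Take $L=(1-\kappa)c$, $x_i=c+s$, $y_i^1=c-L$ and $y_i^2=c+L$. Then $y_i^1-\kappa\mathbf v^i=-\kappa L\tanh(2\beta Ls)$. For large $c$, the drift $\mathscr B$ thus changes by order one over a distance $L^{-2}$.
\end{enumerate}
\end{rem}

\section{Summary and conclusion}\label{sec:conclude}

The averaging principle for multiscale CBO follows from two properties of the frozen process: it mixes uniformly in the slow variable, and the second derivatives of its semigroup are integrable in time near zero. The argument gives up an arbitrarily small power of $\varepsilon$, which costs nothing in Theorem \ref{thm}. It does not reach the endpoint $\theta=1$, or the higher rates that the Poisson equation gives for smoother coefficients \cite{RX}.

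\appendix

\section{Proof of Theorem \ref{thm}}\label{app:proof}

We first list the facts that we quote. Let $\cL=a:\nabla^2+b\cdot\nabla$ on $\R^\ell$ have locally $\gamma$-H\"older coefficients, $\gamma\in(0,1)$, with $\Lambda^{-1}I\le a\le\Lambda I$ and $|b|\le\Lambda$.
\begin{enumerate}[label=(\roman*)]
\item\label{f:wp} \emph{Well-posedness} (\cite[Theorem 7.2.1]{SV}, \cite[Theorem 2.2.1]{LB}). The martingale problem for $\cL$ is well posed and defines a Markov semigroup $P_t$. For bounded continuous $g$, the function $u(t,z)=P_tg(z)$ is continuous for $t\ge0$. For $t>0$ it is locally of class $C^{1+\gamma/2,2+\gamma}$ and solves $\partial_tu=\cL u$.

\item\label{f:schauder} \emph{Interior Schauder estimate} (\cite[\S 8.11]{Kr}). Suppose that the $\gamma$-H\"older seminorms of $a,b$ on $B_1$ are at most $1$. If $u$ is a solution of this class in $Q=(-1,0]\times B_1$, then $\|u(0,\cdot)\|_{C^{2+\gamma}(B_{1/2})}\le C(\ell,\Lambda,\gamma)\sup_Q|u|$.

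\item\label{f:harnack} \emph{Harnack inequality} (\cite{KS}, applied to $P_tg$ with $g\ge0$). For $0<t_1<t_2$ and $\rho>0$ there is $c=c(\ell,\Lambda,t_1,t_2,\rho)>0$ such that $P_{t_2}(z,\cdot)\ge c\,P_{t_1}(z',\cdot)$ whenever $|z-z'|\le\rho$.

\item\label{f:harris} \emph{Harris' theorem} (\cite[Theorems 1.2 and 1.3]{HM}). Let a Markov kernel $P$ satisfy $PV\le\varrho V+K$, with $V\ge1$ and $\varrho\in(0,1)$. Suppose that $P(y,\cdot)\ge c\,\nu$ on $\{V\le 3K/(1-\varrho)\}$, for some $c>0$ and some probability measure $\nu$. Then $P$ has a unique invariant probability measure $\Upsilon$, and $|P^jg-\Upsilon(g)|\le Ce^{-j/C}\|g\|_\infty V$ with $C=C(\varrho,K,c)$.
\end{enumerate}
We also use that an It\^o process $Z$ with bounded coefficients and a deterministic starting point has all moments bounded on $[0,T]$, and that $\E|Z_t-Z_s|^2\le C|t-s|$ for $|t-s|\le1$.

Below, the constants $C,p$ may change from line to line. They may depend on the model and on the functions and exponents in a statement, but never on $\varepsilon$ or on the space and time variables. We write $Du=(\nabla u,\nabla^2u)$.

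\subsection{Mixing of the fast particles}
It is convenient to drive the fast equation by an arbitrary continuous adapted process $\xi$ in $\R^d$:
\begin{equation}\label{driven}
\mathrm dY_s=\mathscr B(\xi_s,Y_s)\dd s+\mathscr H(\xi_s,Y_s)\dd W_s,\qquad Y_0=y .
\end{equation}
This includes the frozen process, for which $\xi\equiv x$, and the pair $(\xi_s,Y_s)=(X^\varepsilon_{\varepsilon s},Y^\varepsilon_{\varepsilon s})$. No constant will depend on $\xi$.

\begin{lem}\label{lem:mix}
The measure $\Upsilon_x$ exists and is unique. For every $q\ge1$, every solution of \eqref{driven}, every bounded measurable $g$ and every $\tau>0$,
\[
\sup_{s\ge0}\E|Y_s|^q\le C\wt{y}^q,
\qquad
|P^x_\tau g(y)-\Upsilon_x(g)|\le C\|g\|_\infty\wt{y}^q\,\tau^{-q}.
\]
\end{lem}

\begin{proof}
Let $y_1,\dots,y_{d'}$ be the scalar coordinates of $y$. Put $A=\lambda_2R_2$, $S=\sigma_2(\delta_2+R_2)$, $\mu=A/S^2$ and
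\[
V(y)=\sum_k\cosh(\mu y_k),\qquad\text{so that}\qquad \tfrac12e^{\mu|y|_\infty}\le V(y)\le d'e^{\mu|y|_\infty}.
\]
Each $\mathbf v^i$ is a convex combination of fast particles, so $|\mathbf v^i|_\infty\le|y|_\infty$. Hence $\mathscr B_k=-A\operatorname{sgn}y_k$ if $|y_k|\ge\kappa|y|_\infty+R_2$. For the other coordinates we use $|\mathscr B_k|\le A$. Since $\cosh-1\le|\sinh|\le\cosh$, in both cases
\[
\mathscr B_k\sinh(\mu y_k)\le-A\cosh(\mu y_k)+2A\,e^{\mu(\kappa|y|_\infty+R_2)} .
\]
Sum over $k$, and use $\mathscr H_{kk}\le S$ and $\kappa<1$. With $c_0=\mu A/4$ we get, uniformly in $x$,
\[
\cL_xV\le\big(-\mu A+\tfrac12\mu^2S^2\big)V+CV^\kappa\le-c_0V+C .
\]
By It\^o's formula, $\E V(Y_s)\le e^{-c_0s}V(y)+C$. In particular $\E\exp(\mu|Y_s|_\infty-\mu|y|_\infty)\le C$, which gives the moment bound.

The sublevel sets of $V$ are bounded. By \ref{f:harnack}, we may therefore apply \ref{f:harris} to $P_2^x$ with $\nu=P^x_1(0,\cdot)$, with constants independent of $x$. Let $\Upsilon_x$ be the unique invariant probability measure of $P_2^x$. Each $\Upsilon_xP^x_t$ is also invariant for $P^x_2$, so it equals $\Upsilon_x$. Writing $P^x_\tau=(P^x_2)^jP^x_s$ with $0\le s<2$, we find $c>0$ such that
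\[
|P^x_\tau g(y)-\Upsilon_x(g)|\le C\|g\|_\infty\min\{1,e^{\mu|y|-c\tau}\}.
\]
The minimum is at most $e^{-c\tau/2}\le C\tau^{-q}$ if $\mu|y|\le c\tau/2$, and at most $\big(2\mu|y|/(c\tau)\big)^q$ otherwise.
\end{proof}

\subsection{Derivatives of a semigroup}
The next lemma is \ref{f:schauder} after rescaling. We will apply it to both the frozen and the effective dynamics.

\begin{lem}\label{lem:smooth}
Let $a,b,g\in\cC$ be functions of $(x,z)$, where $x$ is a parameter, and let $a$ be uniformly positive definite. Let $u(t,z)=P_t[g(x,\cdot)](z)$, where $P_t$ is generated by $a(x,\cdot):\nabla^2+b(x,\cdot)\cdot\nabla$. For $0<\gamma<\eta<1$ and all $t>0$,
\begin{align}
|Du(t,z)|&\le C\wt{x,z}^p\,(t\wedge1)^{\eta/2-1},\label{D1}\\
|Du(t,z)-Du(t,z')|&\le C\wt{x,z,z'}^p\,(t\wedge1)^{(\eta-\gamma)/2-1}\,|z-z'|^\gamma.\label{D2}
\end{align}
\end{lem}

\begin{proof}
Let $K=C\wt{x,z}^p\ge2$ bound the $\gamma$-H\"older seminorms of $a(x,\cdot)$ and $b(x,\cdot)$ on $B_1(z)$. Set $r=K^{-1/\gamma}(t\wedge1)^{1/2}$. On the cylinder $(t-r^2,t]\times B_r(z)$ we have
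\[
|u-g(x,z)|\le C\wt{x,z}^p\,(t\wedge1)^{\eta/2}=:\omega .
\]
For $t>1$ this holds because $g$ is bounded. For $t\le1$ it follows from \eqref{class} with exponent $\eta$, since the diffusion $Z$ started in $B_r(z)$ satisfies $\E|Z_s-z|^2\le Ct$ for $s\le t$.

The function $(s,\zeta)\mapsto u(t+r^2s,z+r\zeta)-g(x,z)$ solves an equation with coefficients $a(x,z+r\zeta)$ and $r\,b(x,z+r\zeta)$. Since $Kr^\gamma\le1$, fact \ref{f:schauder} applies and gives
\[
|Du(t,z)|\le C\omega r^{-2},\qquad
|Du(t,z)-Du(t,z')|\le C\omega r^{-2-\gamma}|z-z'|^\gamma\quad\text{if }|z-z'|<r/2 .
\]
This proves \eqref{D1}, and \eqref{D2} for $|z-z'|<r/2$. In the remaining case, apply \eqref{D1} at $z$ and at $z'$, and multiply by $(2|z-z'|/r)^\gamma\ge1$.
\end{proof}

\subsection{Freezing the slow variable}

\begin{lem}\label{lem:freeze}
Let $f\in\cC$ be a function on $\R^d\times\R^{d'}$, and let $\gamma\in(0,1)$ and $q\ge1$. For every solution of \eqref{driven}, every $x\in\R^d$ and every $\tau\ge1$,
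\[
\big|\E f(\xi_\tau,Y_\tau)-\overline f(x)\big|\le C\wt{x,y}^p\big(\tau\Delta^\gamma+\tau^{-q}\big),
\qquad\text{where }\Delta=\sup_{s\le\tau}\E|\xi_s-x| .
\]
\end{lem}

\begin{proof}
Let $w(t,\cdot)=P^x_t[f(x,\cdot)]$. Apply It\^o's formula to $w(\tau-s,Y_s)$ on $[0,\tau']$, with $\tau'<\tau$. The stochastic integral has mean zero by \eqref{D1} and Lemma \ref{lem:mix}, so
\[
\E w(\tau-\tau',Y_{\tau'})-w(\tau,y)=\int_0^{\tau'}\E\big[(\cL_{\xi_s}-\cL_x)w(\tau-s,Y_s)\big]\dd s .
\]
By \eqref{A} and \eqref{D1} with $\eta=1/2$,
\[
|(\cL_{\xi_s}-\cL_x)w(\tau-s,Y_s)|\le C\big((\tau-s)\wedge1\big)^{-3/4}\wt{x,Y_s}^p|\xi_s-x|^\gamma .
\]
H\"older's inequality and Lemma \ref{lem:mix} give
\begin{equation}\label{holder}
\E\big[\wt{x,Y_s}^p|\xi_s-x|^\gamma\big]\le C\wt{x,y}^p\Delta^\gamma\qquad\text{for }s\le\tau .
\end{equation}
As $w$ is bounded and continuous, we may let $\tau'\uparrow\tau$ and obtain
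\[
|\E f(x,Y_\tau)-w(\tau,y)|\le C\wt{x,y}^p\,\tau\Delta^\gamma .
\]
By \eqref{class} and \eqref{holder}, replacing $f(x,Y_\tau)$ with $f(\xi_\tau,Y_\tau)$ costs at most $C\wt{x,y}^p\Delta^\gamma$. By Lemma \ref{lem:mix}, replacing $w(\tau,y)$ with $\overline f(x)$ costs at most $C\wt{y}^q\tau^{-q}$.
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem \ref{thm}]
We use Lemma \ref{lem:freeze} twice.

\smallskip
\emph{Step 1: the effective coefficients.} We claim that $f\in\cC$ implies $\overline f\in\cC$. Let $0<|x-x'|\le1$, and take $\xi\equiv x'$, $y=0$ and $\tau=|x-x'|^{-1/q}$. Lemma \ref{lem:freeze} compares $\E f(x',Y_\tau)$ with $\overline f(x)$, and Lemma \ref{lem:mix} compares it with $\overline f(x')$. Hence
\[
|\overline f(x)-\overline f(x')|\le C\wt{x}^p\big(\tau|x-x'|^\gamma+\tau^{-q}\big)\le C\wt{x}^p|x-x'|^{\gamma-1/q}.
\]
The exponent can be taken arbitrarily close to $1$, which proves the claim. Thus $\overline{\mathscr F}$ and $\overline{\mathscr G\mathscr G^*}\ge(\sigma_1\delta_1)^2I$ belong to $\cC$. So \eqref{eff} is well posed by \ref{f:wp}, and Lemma \ref{lem:smooth} applies to
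\[
u(t,x)=\E\big[\varphi(\hat X_t)\,\big|\,\hat X_0=x\big].
\]

\smallskip
\emph{Step 2: the rate.} Since $\varphi$ is bounded, we may assume $\varepsilon\le1$. Fix $\theta<\gamma<\eta<1$ and set
\[
q=\frac{4}{\gamma-\theta},\qquad\tau=\varepsilon^{-1/q}\ge1,\qquad h=\varepsilon\tau\le1 .
\]
With this choice,
\begin{equation}\label{choice}
\tau^{-q}=\varepsilon\le h^{\gamma/2}\le\tau h^{\gamma/2}\le\tau^2\varepsilon^{\gamma/2}=\varepsilon^{\theta/2}.
\end{equation}
We write $(X,Y)$ for $(X^\varepsilon,Y^\varepsilon)$ and $(\mathcal F_s)$ for its filtration, and now let $C$ depend also on $T,\mathbf x_0,\mathbf y_0$. All moments of $X_s$, and by Lemma \ref{lem:mix} of $Y_s$, are bounded uniformly in $s\le T$ and in $\varepsilon$. Let
\[
f=\Big(\mathscr F-\overline{\mathscr F},\ \tfrac12\big(\mathscr G\mathscr G^*-\overline{\mathscr G\mathscr G^*}\big)\Big),
\]
so that $f\in\cC$ and $\overline f=0$. For $t\le T$, apply It\^o's formula to $u(t-s,X_s)$, passing to the endpoint as in Lemma \ref{lem:freeze}. This gives
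\begin{equation}\label{error}
\E\varphi(X_t)-\E\varphi(\hat X_t)=\int_0^t\E\big[f(X_s,Y_s)\cdot Du(t-s,X_s)\big]\dd s .
\end{equation}
By \eqref{D1}, the times $s\le h\wedge t$ contribute at most $C\int_0^hs^{\eta/2-1}\dd s\le Ch^{\eta/2}\le C\varepsilon^{\theta/2}$. For $h<s<t$, the integrand equals
\[
\E\Big[f(X_s,Y_s)\cdot\big(Du(t-s,X_s)-Du(t-s,X_{s-h})\big)\Big]
+\E\Big[\E\big[f(X_s,Y_s)\,\big|\,\mathcal F_{s-h}\big]\cdot Du(t-s,X_{s-h})\Big].
\]
Put $k(s)=((t-s)\wedge1)^{(\eta-\gamma)/2-1}$. By \eqref{D2} and the Cauchy--Schwarz inequality, the first term is at most $Ck(s)h^{\gamma/2}$ in absolute value.

For the second term, restart \eqref{ms} at time $s-h$ by the Markov property. The interval $[s-h,s]$ has length $\tau$ in fast time. Lemma \ref{lem:freeze} therefore applies with $(x,y)=(X_{s-h},Y_{s-h})$ and $\Delta\le C\sqrt h$, and yields
\[
\big|\E[f(X_s,Y_s)\,|\,\mathcal F_{s-h}]\big|\le C\wt{X_{s-h},Y_{s-h}}^p\big(\tau h^{\gamma/2}+\tau^{-q}\big).
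\]
By \eqref{D1} and \eqref{choice}, both terms are thus at most $Ck(s)\varepsilon^{\theta/2}$ in absolute value. Since $\int_0^tk(s)\dd s\le C$, the bound \eqref{rate} follows from \eqref{error}.
\end{proof}

\section{Proof of Proposition \ref{prop}}\label{app:counter}

The idea is to let $F$ oscillate, far from the origin, on a scale much finer than $\sqrt\varepsilon$. The slow particles then average over these oscillations before the fast ones have time to move.

\begin{proof}[Proof of Proposition \ref{prop}]
Since $M=1$, we have $\mathbf v^i=y_i$, and the two fast particles are independent autonomous diffusions on $\R$. So $\Upsilon_x=\nu\otimes\nu$, where the normalized speed measure $\nu$ has a bounded continuous density and does not depend on $x$ or $F$. For $F$ in the Fr\'echet space $C^1(\R^2)$, the coefficients of \eqref{ms} and \eqref{eff} are bounded, continuous and uniformly elliptic. Such equations are weakly well posed, and their laws are stable under locally uniform convergence of uniformly bounded coefficients \cite[Theorems 7.2.1 and 11.1.4]{SV}. Hence
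\[
\mathcal E_t(\varphi)=\E\varphi(X^\varepsilon_t)-\E\varphi(\hat X_t)
\]
is continuous in $F$.

\smallskip
\emph{Step 1: a uniform constant.} Suppose that the proposition is false. By the uniform boundedness principle,
\[
K(F)=\sup\big\{\varepsilon^{-\theta/2}|\mathcal E_t(\varphi)|:\ \varepsilon>0,\ t\le T,\ \|\varphi\|_{C_b^{2+\theta}}\le1\big\}
\]
is finite for every $F$. It is lower semicontinuous, so by Baire's theorem it is bounded by some $K_0$ on a nonempty open set. This set contains a compactly supported function $F_0$. For $L$ large, $F_0$ vanishes on $[L,\infty)\times\R$, and $K(F)\le K_0$ whenever $F=F_0$ on $(-\infty,L]\times\R$.

Take $0\le\chi\in C_c^\infty((L+1,L+2))$, put $\vartheta(v)=2\pi\,\nu((-\infty,v])$, and define
\[
F_k(z,v)=F_0(z,v)-\chi(z)\big(1+\cos(kz+\vartheta(\kappa v))\big),\qquad k\ge1 .
\]
Then $K(F_k)\le K_0$ for all $k$. From now on $F=F_k$.

\smallskip
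\emph{Step 2: the generators.} Let $x\in U=(L,L+3)\times(L+3+2R_1,\infty)$. The weight of $x_1$ in $\mathbf z^2$ is at least $1/2$, so $x_2-\mathbf z^2\ge R_1$, and the second particle has constant coefficients on $U$. The first particle has generator $a\,\partial_1^2+b\,\partial_1$, where
\[
a=\tfrac12\sigma_1^2(\delta_1+H)^2,\qquad b=\lambda_1H,\qquad
H(x,\omega)=\min\Big\{R_1,\frac{x_2-x_1}{1+e^{\alpha\chi(x_1)(1+\cos\omega)}}\Big\},
\]
evaluated at $\omega=kx_1+\vartheta(y_1)$. Under $\nu$ this phase is uniform modulo $2\pi$. So the effective coefficients on $U$ are the means $[a],[b]$ over $\omega$, which do not depend on $k$.

Let $b^*=[b/a]/[1/a]$. Since $b$ increases and $1/a$ decreases strictly with $H$, we have $b^*\le[b]$, with strict inequality exactly where $H(x,\cdot)$ is not constant. Fix $\chi$ so large that this happens at some $x^*\in U$. Choose $\varphi=\zeta_1(x_1)\zeta_2(x_2)\in C_c^\infty(U)$ with $\zeta_1(x_1)=x_1$ on $[L+1,L+2]$, $\zeta_2\ge0$ and $\zeta_2(x_2^*)>0$. The generators $\mathcal A$ of \eqref{ms} and $\overline{\mathcal A}$ of \eqref{eff} satisfy
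\[
\mathcal A\varphi-\overline{\mathcal A}\varphi=(b-[b])\zeta_2=a\Theta-\Psi,
\qquad \Theta=\frac{(b-b^*)\zeta_2}{a},\qquad\Psi=([b]-b^*)\zeta_2,
\]
where the functions are extended by zero outside $U$. Note that $[\Theta]=0$, $\Psi\ge0$ and $\Psi(x^*)>0$. It\^o's formula for the two processes gives
\begin{equation}\label{contra}
\int_0^T\E\Psi(\hat X_s)\dd s=\int_0^T\mathcal E_s(\overline{\mathcal A}\varphi-\Psi)\dd s-\mathcal E_T(\varphi)+\E\int_0^T(a\Theta)(X^\varepsilon_s,Y^\varepsilon_s)\dd s .
\end{equation}

\smallskip
\emph{Step 3: the contradiction.} For fixed $\varepsilon$, the last term of \eqref{contra} tends to $0$ as $k\to\infty$. Indeed, since $[\Theta]=0$, Fej\'er's theorem and mollification approximate $\Theta$, uniformly in $(x,y)$ and $k$, by finite sums of terms $c(x,y_1)e^{\mathrm ijkx_1}$ with $j\ne0$. Here $c$ is independent of $k$, bounded with bounded derivatives, and zero for $x\notin U$. For such a term,
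\[
\mathcal A\big(k^{-2}c\,e^{\mathrm ijkx_1}\big)=-j^2a\,c\,e^{\mathrm ijkx_1}+O(1/k),
\]
and It\^o's formula gives the claim.

The other two terms on the right of \eqref{contra} tend to $0$ as $\varepsilon\to0$, uniformly in $k$. This is because $K(F_k)\le K_0$, while $\overline{\mathcal A}\varphi-\Psi$ is continuous, compactly supported and independent of $k$, hence a uniform limit of fixed smooth functions. The left side does not depend on $\varepsilon$, so it tends to $0$ as $k\to\infty$.

On the other hand, each $F_k$ is Lipschitz. By Remark \ref{rem}(1) and Step 1 of the proof of Theorem \ref{thm}, fact \ref{f:harnack} applies to the semigroup $\hat P_t$ of \eqref{eff}, with $\Lambda$ independent of $k$. As the coefficients are bounded uniformly in $k$, there is $t_1\in(0,T/2)$ with $\hat P_s\Psi(x^*)\ge\Psi(x^*)/2$ for all $s\le2t_1$ and all $k$. Then
\[
\int_0^T\E\Psi(\hat X_s)\dd s\ge\int_0^{t_1}\hat P_{T/2}\hat P_s\Psi(\mathbf x_0)\dd s\ge c\int_0^{t_1}\hat P_{t_1}\hat P_s\Psi(x^*)\dd s\ge\tfrac12\,c\,t_1\Psi(x^*),
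\]
with $c>0$ independent of $k$. This is a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011. arXiv:0810.2777.

\bibitem{HHKK} M. Herty, Y. Huang, D. Kalise, and H. Kouhkouh. A multiscale Consensus-Based algorithm for multi-level optimization. arXiv:2407.09257.

\bibitem{HHLY} W. Hong, S. Hu, W. Liu, and S. Yang. Asymptotics of multi-scale McKean--Vlasov diffusions with super-linear kernels: a lifted semigroup approach. arXiv:2604.22510, 2026.

\bibitem{HQR} H. Huang, J. Qiu, and K. Riedl. Consensus-based optimization for saddle point problems. \emph{SIAM J. Control Optim.}, 62, 2024. arXiv:2212.12334.

\bibitem{Kh} R. Z. Khasminskii. On the principle of averaging the It\^o's stochastic differential equations. \emph{Kybernetika}, 4:260--279, 1968.

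\bibitem{Kr} N. V. Krylov. \emph{Lectures on Elliptic and Parabolic Equations in H\"older Spaces}. American Mathematical Society, 1996.

\bibitem{KS} N. V. Krylov and M. V. Safonov. A certain property of solutions of parabolic equations with measurable coefficients. \emph{Math. USSR Izv.}, 16:151--164, 1981.

\bibitem{LB} L. Lorenzi and M. Bertoldi. \emph{Analytical Methods for Markov Semigroups}. Chapman \& Hall/CRC, 2007.

\bibitem{PV} E. Pardoux and A. Yu. Veretennikov. On Poisson equation and diffusion approximation 2. \emph{Ann. Probab.}, 31:1166--1192, 2003.

\bibitem{PTTM} R. Pinnau, C. Totzeck, O. Tse, and S. Martin. A consensus-based model for global optimization and its mean-field limit. \emph{Math. Models Methods Appl. Sci.}, 27:183--204, 2017.

\bibitem{RSX} M. R\"ockner, X. Sun, and L. Xie. Strong and weak convergence in the averaging principle for SDEs with H\"older coefficients. arXiv:1907.09256, 2019.

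\bibitem{RX} M. R\"ockner and L. Xie. Diffusion approximation for fully coupled stochastic differential equations. \emph{Ann. Probab.}, 49:1205--1236, 2021. arXiv:2008.04817.

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.

\bibitem{TT} D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.}, 8:483--509, 1990.

\bibitem{XZ} L. Xie and X. Zhang. Uniform-in-time diffusion approximations for multiscale stochastic systems. arXiv:2604.00692, 2026.

\end{thebibliography}

\end{document}
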